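\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Exact Rates and Limiting Directions of Cubic Regularization\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kurdyka--{\L}ojasiewicz (K{\L}) property gives upper bounds on the convergence rate of cubic-regularized Newton's method (CR). We determine the actual rate of every bounded CR sequence on a $C^3$ subanalytic objective, with no nondegeneracy assumption on its limit $\bar x$. Unless it terminates, the sequence converges quadratically, converges linearly to a saddle point, or satisfies $x_k-\bar x\sim k^{-2/(\ell-3)}w$, where $w\ne0$ and $\ell$ belongs to a finite set of rational numbers. We also prove the analogue of Thom's gradient conjecture for CR and for regularized methods of every order $p\ge2$, allowing a nonsmooth nonconvex term in the objective. If the regularization parameter $M$ exceeds $pL$, where $L$ is the Lipschitz constant of the $p$-th derivative, then the iterates have a limiting direction and an exact order of convergence, even when they converge super-linearly. The threshold $pL$ is sharp. Finally, the known sub-linear K{\L} bounds on the function value and the iterates of CR, taken with the best K{\L} parameter, are attained at every strict local minimizer where that parameter is below $\frac13$.
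\end{abstract}

\section{Introduction}

Nonconvex problems in machine learning and signal processing often have solutions at which the Hessian is singular, for example because the model is overparameterized. We consider the problem
\begin{equation}
\min_{x\in\RR^d} f(x), \tag{P}
\end{equation}
and the cubic regularization (CR) method of Nesterov and Polyak \cite{NP},
\begin{equation}\label{eq:CR}
x_{k+1}\in\mathop{\rm argmin}_{y}\ \inner{\nabla f(x_k)}{y-x_k}+\frac12\nabla^2f(x_k)[y-x_k]^2+\frac M6\|y-x_k\|^3 .
\end{equation}
The main attraction of CR is that its limit points are second-order stationary: the gradient vanishes there and the Hessian is positive semidefinite.

Zhou, Wang and Liang \cite{ZWL} analyzed CR under the K{\L} property with parameter $\theta$. They proved that the iterates converge to a point $\bar x$, at least super-linearly if $\theta>\frac13$, at least linearly if $\theta=\frac13$, and as $O(k^{-2\theta/(1-3\theta)})$ if $\theta<\frac13$. These results are one-sided, and $\theta$ reflects the flattest part of a whole neighborhood of $\bar x$. They leave open how fast a given sequence really converges. It could, for instance, alternate forever between fast and slow phases, or spiral around its limit.

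For analytic gradient flows, spiraling is excluded by Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. It states that the secants $(x(t)-\bar x)/\|x(t)-\bar x\|$ converge. However, CR is not a small perturbation of a gradient flow. Its effective step size tends to infinity, a single step can cover almost all of the remaining distance, and the steps need not be parallel to the gradient even asymptotically. Indeed, we will see that the secants of CR can oscillate at a nondegenerate minimizer of a cubic polynomial. In this paper, we find the exact asymptotics of CR and the threshold on $M$ above which its secants always converge.

\subsection{Our Contributions}

\textbf{Exact rates of CR:} For every $M\ge L$, we classify all bounded CR sequences on $C^3$ subanalytic functions (Theorem~\ref{thm:CR}). Each sequence selects one exponent $\ell$ from a finite set, and this exponent determines its rate. In the sub-linear regime we obtain the leading terms of the iterates and of the function values, including their constants.

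\textbf{Limiting direction \& sharp threshold:} We prove that the secants of the order-$p$ method have finite length whenever $M>pL$ (Theorem~\ref{thm:main}). The result covers the super-linear, linear and sub-linear regimes, and gives the exact order in each. It allows constraints and nonsmooth nonconvex regularizers. It fails for every $M\in(L,pL)$ (Theorem~\ref{thm:sharp}).

\textbf{Attainment of the K{\L} rate:} At every strict local minimizer, CR with $M>2L$ selects the exponent $\ell=1/\theta^*$ from an open set of initial points, where $\theta^*$ is the best K{\L} parameter (Theorem~\ref{thm:attain}).

\subsection{Related Work}

\textbf{Cubic and higher-order regularization:} Quadratic convergence of CR is known at nondegenerate minimizers \cite{NP} and under a local error bound \cite{YZS,RB}. The methods of order $p$ were developed in \cite{BGMST,Nes}. Under uniform convexity of degree $q<p+1$, they converge with order at least $p/(q-1)$ \cite{DN}. This result was extended to adaptive methods in \cite{WLHC}, where its sharpness is also studied. Our results need no convexity, growth condition or error bound, and they bound the error of each sequence from both sides.

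\textbf{K{\L} property:} The K{\L} inequality holds for subanalytic functions, including nonsmooth ones \cite{Kur,BDLS}. It yields convergence and upper bounds on rates for first-order methods \cite{AB,BST} and for CR \cite{ZWL}. Our Lemma~\ref{lem:basic} repeats this standard argument.

\textbf{Gradient conjecture:} We take from \cite{KMP} the notions of characteristic exponent and asymptotic critical value, and the plan of applying {\L}ojasiewicz's argument to a corrected quotient $f/\|x-\bar x\|^\ell$. Lemmas~\ref{lem:E}--\ref{lem:angular} are nonsmooth versions of results in \cite[Sections 4--5]{KMP}. Choi and Hung \cite{CH} obtained exact polynomial rates for gradient flows and extended the conjecture to evolution equations. Directional convergence of gradient descent under genericity assumptions is studied in \cite{BBMS}. We are not aware of such results for CR or for higher-order methods.

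\textbf{Rayleigh quotients:} For convex homogeneous functionals, monotonicity of a Rayleigh quotient is a known tool for inverse iteration and doubly nonlinear flows \cite{HL}. Our main estimate is a version of it for nonhomogeneous, nonconvex functions, in a norm built from the Taylor remainder. The constant $pL$ also appears in Nesterov's theorem on the convexity of tensor models \cite{Nes}, and it arises here from the same Hessian computation.

\section{Preliminaries on Subanalytic Functions and CR Algorithm}

We treat CR together with its higher-order and composite versions. Let $F=f+g$ and $p\ge2$. The method of order $p$ is
\begin{equation}\label{eq:method}
x_{k+1}\in\mathop{\rm argmin}_{y}\ m_k(y),\qquad
m_k(y):=\sum_{j=0}^p\frac{D^jf(x_k)[y-x_k]^j}{j!}+\frac{M\|y-x_k\|^{p+1}}{(p+1)!}+g(y).
\end{equation}
Any global minimizer may be chosen. CR is the case $p=2$, $g=0$.

\begin{assum}\label{as}
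The objective and the iterates satisfy:
\begin{enumerate}
\item $f:\RR^d\to\RR$ is $C^{p+1}$, $g:\RR^d\to\RR\cup\{+\infty\}$ is lower semicontinuous with $g(x_0)<\infty$, and both have subanalytic graphs;
\item the iterates exist and stay in a compact subset of an open convex set on which $D^pf$ is $L$-Lipschitz in the operator norm, where $L>0$.
\end{enumerate}
\end{assum}

Real analytic functions and semialgebraic functions are subanalytic. Thus $f$ can be a polynomial or the loss of a network with analytic activations and an analytic loss function. The term $g$ can be the $\ell_1$ or $\ell_0$ penalty, or the indicator of a rank constraint.

Let $\partial F$ denote the Fr\'echet subdifferential. At each point $\bar x$ of its domain, $F$ has the K{\L} property \cite{BDLS}: there are $\theta\in(0,1]$ and $C>0$ such that
\begin{equation}\label{eq:KL}
(F(x)-F(\bar x))^{1-\theta}\le C\|\xi\|\qquad\text{for all }\xi\in\partial F(x),
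\end{equation}
whenever $x$ is close to $\bar x$ and $F(x)-F(\bar x)$ is positive and small. For the values of $M$ considered below, it follows that $x_k$ converges to a point $\bar x$ and that $F(x_k)\downarrow F(\bar x)$. The exact rate is governed by a finer invariant than $\theta$.

\begin{definition}[Characteristic exponents, cf.\ \cite{KMP}]
A rational number $\ell>1$ is a characteristic exponent of $F$ at $\bar x$ if there is a subanalytic curve $(x(s),\xi(s))$ with $\|x(s)-\bar x\|=s$ and $\xi(s)\in\partial F(x(s))$ such that, as $s\downarrow0$,
\[
F(x(s))-F(\bar x)\asymp s^\ell,\qquad \|\xi(s)\|=O(s^{\ell-1}).
\]
The set of these exponents is denoted by $\Lambda$.
\end{definition}

The set $\Lambda$ is finite (Lemma~\ref{lem:strips}), and \eqref{eq:KL} shows that $\ell\le1/\theta$ for every $\ell\in\Lambda$.

\textbf{Notation:} We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. We put $r_k=\|x_k-\bar x\|$ and call $v_k=(x_k-\bar x)/r_k$ the secants. They have \emph{finite length} if $\sum_k\|v_{k+1}-v_k\|<\infty$. A sequence \emph{terminates} if it is eventually constant.

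\section{Exact Convergence Rate of CR}

We begin with CR in the range $M\ge L$. Recall the second-order stationarity measure of \cite{NP},
\[
\mu(x)=\max\Big\{\sqrt{\tfrac{2}{L+M}\|\nabla f(x)\|},\ -\tfrac2{2L+M}\lambda_{\min}(\nabla^2f(x))\Big\}.
\]

\begin{thm}\label{thm:CR}
Let Assumption~\ref{as} hold for CR with $M\ge L$, and suppose that $\{x_k\}$ does not terminate. Then there is $\ell\in\Lambda$, with $\ell=2$ or $\ell\ge3$, such that $f(x_k)-f(\bar x)\asymp r_k^\ell$. Moreover:
\begin{enumerate}
\item If $\ell=2$, then $r_{k+1}\lesssim r_k^2$.
\item If $\ell=3$, then the ratios $\frac{f(x_{k+1})-f(\bar x)}{f(x_k)-f(\bar x)}$ eventually stay in a compact subset of $(0,1)$, and $\bar x$ is not a local minimizer.
\item If $\ell>3$, then the secants have finite length and converge to some $v\in\ker\nabla^2f(\bar x)$, and
\[
x_k-\bar x=(bv+o(1))\,k^{-\frac2{\ell-3}},\qquad
f(x_k)-f(\bar x)=(ab^\ell+o(1))\,k^{-\frac{2\ell}{\ell-3}}.
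\]
Here $b=\big(\frac{2M}{\ell(\ell-3)^2a}\big)^{1/(\ell-3)}$, and $a>0$ belongs to a finite set that depends only on $f$, $\bar x$ and $M$. Also, $\mu(x_k)\gtrsim k^{-(\ell-1)/(\ell-3)}$ for all large $k$, and the reverse bound holds outside a set of indices of density zero.
\end{enumerate}
\end{thm}

Table~\ref{tab} compares item 3 with the bounds of \cite{ZWL}. The exponents in the first two rows agree when $\ell=1/\theta$. However, $\ell$ depends on the sequence. For $f(u,w)=u^4+w^6$, CR has $\ell=4$ on the $u$-axis and $\ell=6$ on the $w$-axis, so its function values decay as $k^{-8}$ and $k^{-4}$, respectively.

\begin{table}[ht]
\centering
\caption{Comparison of results for CR in the sub-linear regime.}\label{tab}
\begin{tabular}{lll}
\toprule
 & K{\L} bound \cite{ZWL} & Theorem~\ref{thm:CR}\\
\midrule
$f(x_k)-f(\bar x)$ & $O(k^{-2/(1-3\theta)})$ & $\sim ab^\ell k^{-2\ell/(\ell-3)}$\\
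$\|x_k-\bar x\|$ & $O(k^{-2\theta/(1-3\theta)})$ & $\sim bk^{-2/(\ell-3)}$\\
$\mu(x_k)$ & $O(k^{-2\theta/(1-3\theta)})$ & $\asymp k^{-1-2/(\ell-3)}$ on a set of density one\\
secants $v_k$ & N/A & finite length\\
\bottomrule
\end{tabular}
\end{table}

At local minimizers, the theorem leaves a large gap in the range of possible rates.

\begin{coro}\label{cor}
In Theorem~\ref{thm:CR}, suppose that $f$ is $C^4$ and $\bar x$ is a local minimizer. Then either CR converges quadratically, or $k^\gamma(f(x_k)-f(\bar x))$ has a finite positive limit for some rational $\gamma\in(2,8]$.
\end{coro}

The K{\L} property alone does not imply such asymptotics. The function $f(x)=x^4(2+\sin\log|x|)$ is $C^3$ and satisfies \eqref{eq:KL} at $0$ with $\theta=\frac14$. Near $0$, CR has $r_{k+1}/r_k\to1$ on this function, so $f(x_k)/r_k^4$ has no limit.

\section{Limiting Direction of CR and Higher-order Methods}

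In this section, we show that a larger regularization parameter gives a limiting direction in every regime, and we determine how large it must be.

\subsection{Convergence of Secants and Exact Order}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as} hold for method \eqref{eq:method} with $M>pL$, and suppose that $\{x_k\}$ does not terminate. Then the secants have finite length, and hence converge. There is $\ell\in\Lambda$ such that $(F(x_k)-F(\bar x))/r_k^\ell$ has a finite positive limit. Moreover:
\begin{enumerate}
\item If $\ell<p+1$, then $r_{k+1}/r_k^{p/(\ell-1)}$ has a finite positive limit.
\item If $\ell=p+1$, then $r_{k+1}/r_k$ has a limit in $(0,1)$.
\item If $\ell>p+1$, then $k^{p/(\ell-p-1)}(x_k-\bar x)$ converges to a nonzero vector.
\end{enumerate}
\end{thm}

The limit $\bar x$ may be a degenerate saddle point or a singular point of a continuum of minimizers, and $F$ may be discontinuous. In all cases the method has the rates that it has on the one-dimensional function $|t|^\ell$. In particular, the order found in \cite{DN} under uniform convexity is the exact order of every non-terminating super-linear sequence, once $q$ is replaced by $\ell$.

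We briefly explain the proof. Let $\bar x=0$, $F(0)=0$ and $T=D^{p+1}f(0)$, and define
\begin{equation}\label{eq:Phi}
\Phi(h)=\frac{M\|h\|^{p+1}-T[-h]^{p+1}}{(p+1)!}.
\end{equation}
Up to a small error, $x_{k+1}$ minimizes $F(y)+\Phi(x_k-y)$. If $M>pL$, then $N=\Phi^{1/(p+1)}$ is a strictly convex, possibly asymmetric norm. Consequently, among all points on the $N$-sphere through $x_{k+1}$, the point on the ray through $x_k$ is the cheapest to reach. Any change of direction must therefore be paid for by a decrease in $F/N^\ell$. The ray itself cannot serve for this comparison, because it leaves the narrow curved valleys of $F$. Lemma~\ref{lem:transport} supplies a nearby competitor that stays in the valley, however long the step is.

\subsection{Sharpness of the Threshold}

\begin{thm}\label{thm:sharp}
Let $p\ge2$ and $L<M<pL$. There is a polynomial $f$ on $\RR^2$, with $L$-Lipschitz $p$-th derivative and a nondegenerate local minimizer at $0$, that has the following property. From a nonempty open set of initial points, method \eqref{eq:method} with $g=0$ converges to $0$ and its secants do not converge.
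\end{thm}

For CR, the threshold is thus $M=2L$. By Theorem~\ref{thm:CR}, secants can fail to converge for $L\le M\le2L$ only when the convergence is at least linear.

\section{Attainment of the K{\L} Rate}

We finally relate the exponent of a sequence to the K{\L} parameter of the function.

\begin{thm}\label{thm:attain}
Let $\bar x$ be a strict local minimizer of a $C^3$ subanalytic function $f$ whose Hessian is $L$-Lipschitz near $\bar x$, and let $M>2L$. Then there is a largest parameter $\theta^*$ for which \eqref{eq:KL} holds, and $1/\theta^*=\max\Lambda$. There is an open set, with $\bar x$ in its closure, from which CR converges to $\bar x$ without terminating and has exponent $\ell=1/\theta^*$.
\end{thm}

Hence, when $\theta^*<\frac13$, the bounds of \cite{ZWL} on the function value and on the distance are sharp for each such function individually.

\section{Conclusion}

We have shown that each non-terminating CR sequence on a $C^3$ subanalytic function follows one of finitely many rate laws. Above the threshold $M=pL$, regularized methods of every order also have a limiting direction. Two questions are not settled here. One is the boundary case $M=pL$ of Theorem~\ref{thm:main}. The other is whether the exceptional set of indices for $\mu(x_k)$ in Theorem~\ref{thm:CR} can be removed.

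\clearpage
\begin{center}{\Large\textbf{Supplementary Materials}}\end{center}

We first collect the basic dynamics and four geometric lemmas. Proposition~\ref{prop} then derives the direction and the rate from a monotonicity inequality. We verify this inequality first for Theorem~\ref{thm:main} and then for Theorem~\ref{thm:CR}.

The positive constants $c,C$ and the exponent $\delta\in(0,1]$ do not depend on $k$. They may change from line to line, and $\delta$ is only ever decreased. Estimates on the iterates are for all sufficiently large $k$.

\section*{Basic Dynamics}

Let $\sigma_k=\|x_{k+1}-x_k\|$ and $D_k=F(x_k)-F(x_{k+1})$. Write $m_k=F+\Psi_k$, where $\Psi_k$ is the regularized Taylor polynomial minus $f$. Since $\Psi_k$ is $C^1$, we have $\xi_{k+1}:=-\nabla\Psi_k(x_{k+1})\in\partial F(x_{k+1})$. For $M>L$, Taylor's theorem gives
\begin{equation}\label{eq:dyn}
D_k\gtrsim\sigma_k^{p+1},\qquad\|\xi_{k+1}\|\lesssim\sigma_k^p.
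\end{equation}
For CR, these bounds hold for all $M\ge L$, and in addition $\mu(x_{k+1})\le\sigma_k$ \cite{NP}.

\begin{lemma}\label{lem:basic}
The iterates converge to a point $\bar x$, and $F_k:=F(x_k)-F(\bar x)\downarrow0$. If they do not terminate, then $\sigma_k>0$ and, for some $\theta\in(0,\frac1{p+1}]$,
\begin{equation}\label{eq:size}
0<F_k\le r_k,\qquad r_k+\sigma_k\lesssim F_k^\theta .
\end{equation}
\end{lemma}

\begin{proof}
Since $F$ is bounded below on compact sets, $F(x_k)$ decreases to a finite limit $\bar F$ and $\sigma_k\to0$. At any cluster point $\bar x$, lower semicontinuity and $F(x_{k+1})\le m_k(x_{k+1})\le m_k(\bar x)$ give $F(\bar x)=\bar F$. If $F_k=0$ for some $k$, the sequence terminates by \eqref{eq:dyn}.

Otherwise, cover the compact set of cluster points by finitely many neighborhoods on which \eqref{eq:KL} holds. This gives $0<F_j^{1-\theta}\lesssim\sigma_{j-1}^p$, and we may assume $\theta\le\frac1{p+1}$. By concavity, $F_j^\theta-F_{j+1}^\theta\gtrsim\sigma_j^{p+1}/\sigma_{j-1}^p$. The AM--GM inequality yields
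\[
(p+1)\sigma_j\le p\sigma_{j-1}+C(F_j^\theta-F_{j+1}^\theta).
\]
Summing over $j>k$ gives $\sum_{j\ge k}\sigma_j\lesssim\sigma_k+F_k^\theta\lesssim F_k^\theta$. This proves convergence and the second bound. Finally, $F_{k+1}\le\Psi_k(\bar x)-\Psi_k(x_{k+1})=o(r_{k+1})$.
\end{proof}

From now on, $\bar x=0$, $F(0)=0$, and the sequence does not terminate.

\section*{Geometric Lemmas}

We call a set or a function \emph{definable} if it is globally subanalytic. The restrictions of $f$ and $\min\{F,1\}$ to the closed unit ball are definable. We use the following standard facts \cite{DM}.
\begin{itemize}
\item Sets described by first-order formulas in definable sets are definable. Every definable family of nonempty sets has a definable selection.
\item A definable subset of $\RR$ has finitely many components. A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. In a definable family, both numbers are uniformly bounded.
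\item Near $0^+$, a definable function is either zero or a convergent Puiseux series $as^\ell+\cdots$ with $a\ne0$ and $\ell\in\mathbb Q$. The series can be differentiated termwise.
\end{itemize}
These facts have two consequences.

\emph{Length bound.} In a definable family of curves $t\mapsto x(s,t)$ with $\|x(s,t)\|\lesssim s$, one has $\int\|\partial_tx\|\,dt\lesssim s$. Indeed, each coordinate has a bounded number of monotone pieces.

\emph{Arc principle.} Let $Z$ be a definable set of points $x\ne0$, or of pairs $(x,\xi)$ with $x\neq 0$. An \emph{arc} is a definable curve in $Z$, defined for small $s>0$, with $\|x(s)\|=s$. Let $u:Z\to[0,\infty]$ be definable. If $u$ stays bounded as $s\downarrow0$ along every arc, then $u$ is bounded for $x$ near $0$. If $u\to0$ along every arc, then $u<\|x\|^\delta$ near $0$ for some $\delta>0$. To see this, select an arc that nearly attains the definable function $s\mapsto\sup_{\|x\|=s}u$, and use the Puiseux expansion of this function.

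We also use a chain rule. If $x(\cdot)$ and $F\circ x$ are differentiable at $t$ and $\xi\in\partial F(x(t))$, then $(F\circ x)'(t)=\inner{\xi}{\dot x(t)}$. This follows by applying the definition of $\partial F$ on both sides of $t$.

Define
\[
X=\{x:0<F(x)\le\|x\|<1\},\qquad
\Gamma=\{(x,\xi):x\in X,\ \xi\in\partial F(x)\},\qquad
E(x,\xi)=\frac{\|x\|\|\xi\|}{F(x)}.
\]
These are definable, and $(x_k,\xi_k)\in\Gamma$ by \eqref{eq:size}. A \emph{strip of exponent $\ell$} is a set $\{x\in X:B^{-1}\le F(x)/\|x\|^\ell\le B\}$ with $\ell$ rational.

\begin{lemma}\label{lem:E}
The following hold on $\Gamma$ for $x$ near $0$.
\begin{enumerate}
\item[(a)] $E\gtrsim1$.
\item[(b)] For each $c_0>0$, $E$ is bounded on the set where $\inner\xi x\ge c_0\|\xi\|\|x\|$.
\item[(c)] If $x$ lies in a fixed strip of exponent $\ell$ and $E\le K$, then $|\inner\xi x/F(x)-\ell|\le\|x\|^\delta$.
\end{enumerate}
\end{lemma}

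\begin{proof}
Along an arc in $\Gamma$, we have $\dot x(s)=x(s)/s+o(1)$ and $F(x(s))\sim as^{\ell'}$ with $\ell'\ge1$. The chain rule gives
\[
\inner\xi x/F(x)=\ell'+o(1)+o(E).
\]
The left side is at most $E$, so $1/E$ is bounded along the arc. In case (b) the left side is at least $c_0E$, so $E$ is bounded along the arc. In case (c) we have $\ell'=\ell$, and the left side tends to $\ell$. The arc principle gives all three claims.
\end{proof}

\begin{lemma}\label{lem:strips}
The set $\Lambda$ is finite. For each $K$, there are finitely many strips, with exponents in $\Lambda\cup\{1\}$, that contain every $x$ near $0$ for which some $(x,\xi)\in\Gamma$ has $E\le K$.
\end{lemma}

\begin{proof}
Let $J_K(s)=\{F(x):(x,\xi)\in\Gamma,\ \|x\|=s,\ E\le K\}$. This set has at most $n$ components, with $n$ independent of $K$ and $s$. Fix $K$. For $t\in J_K(s)$, select definably such a pair $(x,\xi)(s,t)$ with $F(x)=t$. For all but finitely many $t$, the chain rule gives $1=\inner\xi{\partial_tx}\le Kt\|\partial_tx\|/s$. By the length bound,
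\[
\int_{J_K(s)}\frac{dt}t\le C_K.
\]
So the endpoints of each component have ratio at most $e^{C_K}$.

For small $s$ the number of components is constant, and the midpoint of the $i$-th one is $\asymp s^{\ell_i}$. This gives the strips. Selecting pairs whose values are these midpoints shows that $\ell_i\in\Lambda\cup\{1\}$. Conversely, any finite subset of $\Lambda$ occurs among the $\ell_i$ once $K$ is large. Hence $|\Lambda|\le n$.
\end{proof}

A \emph{gauge} is a semialgebraic function $N$ that is positively homogeneous of degree one, and is positive and smooth away from $0$. Every gauge is Lipschitz and satisfies $N(x)\asymp\|x\|$. For a gauge $N$ and a rational $\ell$, put
\[
Q(x)=\frac{F(x)}{N(x)^\ell},\qquad
\alpha(x,\xi)=\|x\|\,\Big\|\frac\xi{F(x)}-\ell\frac{\nabla N(x)}{N(x)}\Big\|.
\]

\begin{lemma}\label{lem:angular}
For each $a>0$, there are $\gamma\in[\frac12,1)$ and $\delta>0$ such that
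\[
|Q(x)-a|^\gamma\lesssim\alpha(x,\xi)+\|x\|^\delta
\]
on $\Gamma$ whenever $\|x\|$ and $|Q(x)-a|$ are small. Moreover, the finite positive limits of $Q$ along sequences in $\Gamma$ with $x\to0$ and $\alpha\to0$ form a finite set $\mathcal A(N,\ell)$.
\end{lemma}

\begin{proof}
For $s,t>0$, let $w(s,t)$ be the minimum of $1$ and $\inf\{\alpha(x,\xi):(x,\xi)\in\Gamma,\ N(x)=s,\ Q(x)=t\}$. Where $w<1$, select definably such a pair with $\alpha\le w+s$. Since $\inner{\nabla N(x)}{\partial_tx}=0$, the chain rule gives
\[
\frac1t=\frac{\inner\xi{\partial_tx}}{F(x)}\le(w+s)\frac{\|\partial_tx\|}{\|x\|}.
\]
By the length bound, $\int_I(w+s)^{-1}dt\le C_I$ for each compact interval $I\subset(0,\infty)$. The limit $w_0(t)=\lim_{s\downarrow0}w(s,t)$ exists and is definable, and $1/w_0$ is locally integrable by Fatou's lemma. Thus $w_0$ has finitely many zeros. Its Puiseux expansions on both sides of $a$ give $w_0(t)\gtrsim|t-a|^\gamma$ near $a$, for some $\gamma\in[\frac12,1)$.

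Let $\rho(t)$ be the supremum of those $\rho\le1$ for which $w(s,t)\ge w_0(t)/2$ for all $s<\rho$. This function is positive and definable, so $\rho(t)\gtrsim|t-a|^m$ near $a$ for some $m\ge1$. Take $s=N(x)$ and $t=Q(x)$. If $s<\rho(t)$, then $\alpha\gtrsim|t-a|^\gamma$. Otherwise $|t-a|^\gamma\lesssim s^{\gamma/m}$. This proves the inequality.

For all but finitely many $a$, both $w_0$ and $\rho$ are positive and continuous at $a$. For such $a$, the function $w$ is bounded away from zero near $(0,a)$, so $a\notin\mathcal A(N,\ell)$.
\end{proof}

The next lemma replaces the identity $F(tx)=t^\ell F(x)$ for homogeneous functions. Its uniformity in $t$ allows us to treat very short and very long steps together.

\begin{lemma}\label{lem:transport}
Fix $B>0$ and a rational $\ell>0$. There is $\delta>0$ with the following property. For every $x\in X$ near $0$ with $F(x)\le B\|x\|^\ell$, and every $t\in(0,1)$, there is $y\in X$ such that
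\[
\|y-tx\|\le\|x\|^\delta\,t(1-t)\|x\|,\qquad
F(y)\le t^\ell F(x)\big(1+\|x\|^\delta(1-t)\big).
\]
\end{lemma}

\begin{proof}
Let $u(x)\in[0,\infty]$ be the infimum of the positive numbers that can replace $\|x\|^\delta$ in this statement for all $t$ simultaneously. The function $u$ is definable. By the arc principle, it suffices to show that $u\to0$ along each arc $x(s)$ in $\{x\in X:F(x)\le B\|x\|^\ell\}$. We take $y=x(ts)$.

A bounded Puiseux series $\varphi$ satisfies $|\varphi'(s)|\lesssim s^{\eta-1}$ for some $\eta\in(0,1]$. Therefore, uniformly in $t$,
\[
|\varphi(ts)-\varphi(s)|\lesssim s^\eta(1-t^\eta)\le s^\eta(1-t).
\]
Applied to the coordinates of $x(s)/s$, this gives $\|x(ts)-tx(s)\|\lesssim s^\eta t(1-t)s$. Next, write $F(x(s))=s^{\ell'}\varphi(s)$ with $\ell'\ge\ell$ and $0<\varphi(0)<\infty$. Then
\[
\frac{F(x(ts))}{F(x(s))}=t^{\ell'}\frac{\varphi(ts)}{\varphi(s)}\le t^\ell\big(1+Cs^\eta(1-t)\big).
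\]
Hence $u(x(s))\to0$.
\end{proof}

\section*{From Monotonicity to Exact Rates}

For step $k$, we abbreviate
\begin{gather*}
x=x_k,\quad x'=x_{k+1},\quad h=x-x',\quad \xi=\xi_{k+1},\quad r=r_k,\quad r'=r_{k+1},\quad e=x'/r',\\
\beta_k=\|h/\sigma_k-e\|,\qquad q_k=\min\{1,\sigma_k/r'\},\qquad \varepsilon_k=F_k^\delta,\qquad E_k=E(x',\xi),
\end{gather*}
and we often omit the index $k$. Thus $\beta\le2$ measures how far the step is from being radial, and $q$ is its relative length. By \eqref{eq:size}, any fixed positive power of $r$, $r'$ or $\sigma$ is $O(\varepsilon)$ after decreasing $\delta$.

The arc principle gives $\|D^{p+1}f(z)-T\|\le\|z\|^\delta$ near $0$. With $\Phi$ as in \eqref{eq:Phi}, Taylor's theorem therefore yields
\begin{equation}\label{eq:model}
m_k(y)=F(y)+\Phi(x-y)+R_k(y),\qquad \|\nabla R_k(y)\|\lesssim\varepsilon\sigma^p\quad\text{for }\|y-x\|\lesssim\sigma.
\end{equation}
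In particular,
\begin{equation}\label{eq:xi}
\xi=\nabla\Phi(h)+O(\varepsilon\sigma^p)=\sigma^p\big(\nabla\Phi(e)+O(\beta+\varepsilon)\big).
\end{equation}
By \eqref{eq:dyn}, $D\gtrsim\|\xi\|\sigma$. Together with Lemma~\ref{lem:E}(a), this gives
\begin{equation}\label{eq:drop}
F_k/F_{k+1}\ge1+cE_kq_k\ge1+c'q_k,\qquad\text{and hence}\qquad \varepsilon_kq_k\lesssim\varepsilon_k-\varepsilon_{k+1}.
\end{equation}
The monotonicity inequality that we seek, for a positive sequence $Q_k$, is
\begin{equation}\label{eq:mono}
\log Q_k-\log Q_{k+1}\ge(c\beta_k^2-C\varepsilon_k)\,q_k .
\end{equation}

\begin{lemma}\label{lem:trap}
Suppose that for every $B$, inequality \eqref{eq:mono} holds at all large $k$ with $Q_k\le B$, where $c,C,\delta$ may depend on $B$. If $\liminf Q_k<\infty$, then \eqref{eq:mono} holds for all large $k$, and $Q_k$ has a limit in $[0,\infty)$.
\end{lemma}

\begin{proof}
Take $B>2\liminf Q_k$. By \eqref{eq:drop}, for a suitable $C_1$, the quantity $\log Q_k+C_1\varepsilon_k$ does not increase at any late step with $Q_k\le B$. Start from a late index at which $Q_k\le B/2$ and $C_1\varepsilon_k\le\log2$. By induction, $Q_k\le B$ from then on, and $\log Q_k+C_1\varepsilon_k$ is nonincreasing.
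\end{proof}

\begin{prop}\label{prop}
Let $N$ be a gauge and let $\ell\ge1$ be rational. Suppose that $Q_k\to a\in(0,\infty)$, that \eqref{eq:mono} holds, and that
\begin{equation}\label{eq:hyp}
F(x')/N(x')^\ell=Q_{k+1}+O(\varepsilon),\qquad
\xi=\sigma^p\big(\nabla(N^{p+1})(e)+O(\beta+\varepsilon)\big).
\end{equation}
Then the secants have finite length, $\ell\in\Lambda$, and $a\in\mathcal A(N,\ell)$. Put $n_k=N(x_k)$, $\kappa=(\frac{\ell a}{p+1})^{1/p}$ and $\nu=\frac{\ell-p-1}p$.
\begin{enumerate}
\item If $\ell<p+1$, then $n_k/n_{k+1}^{(\ell-1)/p}\to\kappa$.
\item If $\ell=p+1$, then $n_k/n_{k+1}\to1+\kappa$.
\item If $\ell>p+1$, then $n_k\sim(\nu\kappa k)^{-1/\nu}$, and $\sigma_k\asymp k^{-1-1/\nu}$ outside a set of density zero.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1: nearly radial steps.}
By Euler's identity, $\inner{\nabla(N^{p+1})(e)}e=(p+1)N(e)^{p+1}\gtrsim1$. So there is $\beta_0>0$ such that $\beta\le\beta_0$ implies $\inner\xi e\gtrsim\sigma^p\gtrsim\|\xi\|$. For these steps, Lemma~\ref{lem:E}(b,c) shows that $E_k$ is bounded and that $\inner\xi{x'}=\ell F(x')(1+O(\varepsilon))$. By \eqref{eq:hyp},
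\[
\frac{r'\xi}{F(x')}=\frac{\ell\,\xi}{\inner\xi e}(1+O(\varepsilon))=\ell\frac{\nabla N(e)}{N(e)}+O(\beta+\varepsilon),
\]
that is, $\alpha(x',\xi)\lesssim\beta+\varepsilon$. Put $\hat\sigma=\sigma N(e)$. Lemma~\ref{lem:angular} and the formula for $\inner\xi{x'}$ give
\begin{equation}\label{eq:two}
|Q_{k+1}-a|^\gamma\lesssim\beta+\varepsilon^{1/2},\qquad
\frac{\ell F(x')}{n_{k+1}}=(p+1)\hat\sigma^p\big(1+O(\beta+\varepsilon)\big).
\end{equation}
Both statements also hold when $\beta>\beta_0$, because $Q_k$ is bounded and $F(x')/r'\lesssim\|\xi\|\lesssim\sigma^p$. We now fix $\delta$.

\textbf{Step 2: finite length.}
Let $\chi_k=\beta_k+\varepsilon_k^{1/2}$ and $V_k=\log(Q_k/a)+C_1\varepsilon_k$, with $C_1$ large. By \eqref{eq:drop} and \eqref{eq:mono}, $V_k-V_{k+1}\gtrsim\chi_k^2q_k$. Hence $V_k$ is positive and decreases to $0$. By \eqref{eq:two} and $\gamma\ge\frac12$, we have $V_{k+1}^\gamma\lesssim\chi_k$.

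If $V_{k+1}\ge V_k/2$, concavity gives
\[
V_k^{1-\gamma}-V_{k+1}^{1-\gamma}\gtrsim V_{k+1}^{-\gamma}(V_k-V_{k+1})\gtrsim\chi_kq_k.
\]
Otherwise, since $q_k\le1$,
\[
\chi_kq_k\le(\chi_k^2q_k)^{1/2}\lesssim V_k^{1/2}\lesssim V_k^{1-\gamma}-V_{k+1}^{1-\gamma}.
\]
Summing, we obtain $\sum_k\beta_kq_k<\infty$. Now $\|x-(r'+\sigma)e\|=\sigma\beta$, so
\[
\|v_k-v_{k+1}\|\le\frac{2\sigma\beta}{r'+\sigma}\le2\beta_kq_k.
\]
Thus the secants have finite length.

Since $r/r'\le1+\sigma/r'$ and $r_k\to0$, we have $\sum q_k=\infty$. So $\beta_k\to0$ along a subsequence. Along it, $\alpha\to0$ and $E_k$ is bounded. Therefore $a\in\mathcal A(N,\ell)$, and $\ell\in\Lambda\cup\{1\}$ by Lemma~\ref{lem:strips}. The value $\ell=1$ is excluded because $F(x')/r'\lesssim\sigma^p\to0$.

\textbf{Step 3: rates.}
Take the $p$-th root in the second part of \eqref{eq:two}, using $|z^{1/p}-1|\le|z-1|$ for $z>0$. Also use $N(x'+\sigma e)=n_{k+1}+\hat\sigma$ and the Lipschitz continuity of $N$. We obtain
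\begin{equation}\label{eq:law}
\kappa n_{k+1}^{1+\nu}=\hat\sigma\big(1+O(\beta)+o(1)\big),\qquad n_k-n_{k+1}=\hat\sigma\big(1+O(\beta)\big).
\end{equation}
In particular, $\sigma/r'\gtrsim n_{k+1}^\nu$. If $\nu\le0$, then $q_k\gtrsim1$, and so $\beta_k\to0$. Hence $(n_k-n_{k+1})/n_{k+1}^{1+\nu}\to\kappa$, which proves items 1 and 2.

Let $\nu>0$. Then $\sigma^{p+1}\lesssim F_k\lesssim r^\ell$ shows that $q=\sigma/r'=\hat\sigma/n_{k+1}\to0$. In terms of $Z_k=n_k^{-\nu}$, equation \eqref{eq:law} gives
\[
\kappa=Z_{k+1}q\big(1+O(\beta)+o(1)\big),\qquad
Z_{k+1}-Z_k=\nu Z_{k+1}q\big(1+O(\beta)+o(1)\big).
\]
The first relation implies $Z_{k+1}q\le2\kappa+CZ_{k+1}\beta q$. Substituting into the second, we get
\[
(1+u_k)Z_{k+1}=Z_k+\nu\kappa+o(1),\qquad |u_k|\lesssim\beta_kq_k.
\]
For large $k_0$, the products $P_k=\prod_{k_0\le j<k}(1+u_j)$ have a finite positive limit. Since $P_{k+1}Z_{k+1}-P_kZ_k=P_k(\nu\kappa+o(1))$, it follows that $Z_k\sim\nu\kappa k$.

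Finally, $q_k\gtrsim n_{k+1}^\nu\asymp1/k$. So $\sum_{k:\beta_k>\beta_0}1/k<\infty$, and these indices have density zero. At the other indices, Step 1 gives $\sigma^p\asymp F(x')/r'$, that is, $\sigma_k\asymp k^{-1-1/\nu}$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: the norm.}
Since $\|T\|\le L$ and $M>pL$, the function $\Phi$ is positive away from $0$ and satisfies
\[
\nabla^2\Phi(z)\succeq\frac{M-pL}{p!}\|z\|^{p-1}I.
\]
Thus $N=\Phi^{1/(p+1)}$ is a gauge. If $N(u)=N(z)=1$, integrating this bound along the segment from $u$ to $z$ gives $0\ge\inner{\nabla\Phi(u)}{z-u}+c\|z-u\|^2$. By homogeneity, for all nonzero $u$ and $z$,
\[
N(z)-\inner{\nabla N(u)}z\gtrsim\|z\|\,\Big\|\frac z{\|z\|}-\frac u{\|u\|}\Big\|^2.
\]
Take $u=x$, and add the inequalities for $z=x'$ and $z=h$. Since $\inner{\nabla N(x)}x=N(x)$ and $\min\{r',\sigma\}=r'q$, we obtain
\begin{equation}\label{eq:triangle}
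N(x')+N(h)-N(x)\gtrsim r'q\beta^2 .
\end{equation}

Let $t=N(x')/N(x)$. We claim that if $t<1$ and $\|y-tx\|\le\omega r'q$ with $\omega\le1$, then
\begin{equation}\label{eq:compare}
F(y)-F(x')\ge\sigma^pr'q\,(c\beta^2-C\omega-C\varepsilon).
\end{equation}
By \eqref{eq:triangle}, $N(x-tx)=N(x)-N(x')\le N(h)-cr'q\beta^2$. Hence $\|x-tx\|\lesssim\sigma$ and
\[
\Phi(h)-\Phi(x-tx)\ge N(h)^p\big(N(h)-N(x-tx)\big)\gtrsim\sigma^pr'q\beta^2.
\]
Replacing $tx$ by $y$ changes the left side by $O(\sigma^p\omega r'q)$. Since $\|tx\|\lesssim r'$ and $\|x-tx\|\lesssim\sigma$, we have $\|y-x'\|\lesssim r'q$. So \eqref{eq:model} gives $|R_k(y)-R_k(x')|\lesssim\varepsilon\sigma^pr'q$. The claim now follows from $m_k(y)\ge m_k(x')$.

\textbf{Step 2: monotonicity.}
Fix $B$ and a rational $\ell>0$, and let $Q_k=F(x_k)/N(x_k)^\ell$. We prove \eqref{eq:mono} for the steps with $Q_k\le B$. If $t\ge1$, then $Q_k/Q_{k+1}\ge1+cq$ by \eqref{eq:drop}, which suffices.

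Let $t<1$, and take $y$ from Lemma~\ref{lem:transport}. We have $t(1-t)r\lesssim r'q$ and $1-t\lesssim q$. So \eqref{eq:compare} applies with $\omega=O(\varepsilon)$. With $W=\sigma^pr'/F(x')$, it gives
\[
\frac{Q_k}{Q_{k+1}}(1+C\varepsilon q)\ge\frac{F(y)}{F(x')}\ge1+Wq(c\beta^2-C\varepsilon).
\]
We always have $W\gtrsim E_k\gtrsim1$. By \eqref{eq:xi} and Lemma~\ref{lem:E}(b), there is $\beta_0>0$ such that
\begin{equation}\label{eq:radial}
\beta\le\beta_0\quad\Longrightarrow\quad W\asymp E_k\lesssim1.
\end{equation}
If $\beta>\beta_0$, then $c\beta^2-C\varepsilon\ge c\beta^2/2$. In both cases we may drop the factor $W$ after changing the constants. Taking logarithms gives \eqref{eq:mono}. Therefore Lemma~\ref{lem:trap} applies for every rational $\ell>0$.

\textbf{Step 3: $\liminf E_k<\infty$.}
Suppose that $E_k\to\infty$. Then eventually $\beta_k>\beta_0$, by \eqref{eq:radial}. We first show that only finitely many steps have both $t<1$ and $q=1$.

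Otherwise, take a subsequence of such steps along which $v_k\to u$. For a small $\omega_0>0$, define
\[
\varphi(s)=\inf\big\{F(y):y\in X,\ N(y)=s,\ \big\|y/\|y\|-u\big\|\le\omega_0\big\}.
\]
The set of $s$ for which the constraints are feasible is definable and accumulates at $0$, so it contains all small $s$. Along the subsequence, each feasible $y$ for $s=N(x')$ satisfies $\|y-tx\|\lesssim\omega_0r'$. If $\omega_0$ is small enough in terms of $\beta_0$, then \eqref{eq:compare} gives
\[
\varphi(N(x'))\gtrsim\sigma^pr'\gtrsim E_kF(x')>0.
\]
Hence $\varphi(s)\asymp s^\ell$ for some rational $\ell\ge1$. For this $\ell$, we get $Q_{k+1}\lesssim1/E_k\to0$ along the subsequence. By Lemma~\ref{lem:trap}, the whole sequence $Q_k$ tends to $0$. But along the subsequence, $Q_k\ge\varphi(N(x_k))/N(x_k)^\ell\gtrsim1$, which is a contradiction.

So every late step has either $t\ge1$ or $q=\sigma/r'<1$. Fix a rational $\ell>1/\theta$. In the second case, \eqref{eq:drop} and $E_k\to\infty$ give
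\[
F_k/F_{k+1}\ge1+cE_kq\ge(1+Cq)^\ell\ge t^{-\ell}.
\]
In the first case, $F_k/F_{k+1}\ge t^{-\ell}$ holds trivially. Thus $Q_k$ is eventually nonincreasing and $F_k\lesssim r_k^\ell$. This contradicts \eqref{eq:size}.

\textbf{Step 4: conclusion.}
By Step 3 and Lemma~\ref{lem:strips}, infinitely many iterates lie in one strip, of exponent $\ell$ say. By Lemma~\ref{lem:trap}, $Q_k$ has a finite positive limit and \eqref{eq:mono} holds for all large $k$. Condition \eqref{eq:hyp} follows from \eqref{eq:xi}, so Proposition~\ref{prop} applies. The secants converge to some $v$, and hence $n_k/r_k\to N(v)>0$. The three items of the proposition give those of the theorem. \qed

\section*{Proof of Theorem~\ref{thm:CR} and Corollary~\ref{cor}}

For $L\le M\le2L$, the function $\Phi$ need not be strictly convex. We use instead the optimality conditions of the cubic subproblem \cite{NP}. With $\lambda=M\sigma/2$, they read
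\begin{equation}\label{eq:opt}
A:=\nabla^2f(x)+\lambda I\succeq0,\qquad Ah=\nabla f(x).
\end{equation}
Let $\tau$ be the quadratic Taylor polynomial of $f$ at $x$. Then $f(x)-\tau(x')=\frac12A[h]^2+\frac M4\sigma^3$, and so
\begin{equation}\label{eq:D}
D\ge\tfrac12A[h]^2+\tfrac M{12}\sigma^3.
\end{equation}
Since $\mu(x_k)\to0$, we have $\nabla f(0)=0$ and $H:=\nabla^2f(0)\succeq0$. Let $P$ be the orthogonal projection onto the range of $H$.

Expanding \eqref{eq:opt} at $0$ gives
\begin{equation}\label{eq:Ax}
Ax'=\lambda x+\tfrac12T[x]^2+o(r^2).
\end{equation}
If $\lambda\ge2Lr$, then $A\succeq\frac\lambda2I$, and \eqref{eq:Ax} gives $r'\lesssim r$. Otherwise $\sigma\lesssim r$. So in all cases $\sigma+r'\lesssim r$. Since $Hx'=\nabla f(x')+O(r'^2)$, it follows that
\begin{equation}\label{eq:Px}
\|Px'\|\lesssim r^2.
\end{equation}

Next, we show that for some $c_0>0$, the inequality $\|Px\|\le c_0r$ implies $r'\ge c_0r$. If not, there is a subsequence with $r'/r\to0$ and $x/r\to u\in\ker H$. Along it, $\lambda/r\to M/2$ and $Au=O(r)$. Taking the inner product of \eqref{eq:Ax} with $u/r^2$ gives $T[u]^3=-M$. Then $A[u]^2/r\to T[u]^3+M/2<0$, contrary to \eqref{eq:opt}.

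By \eqref{eq:Px}, once $\|Px_k\|\le c_0r_k$ holds at one late index, it holds at all later ones, and
\begin{equation}\label{eq:cone}
r'\asymp r,\qquad\|Px\|\lesssim r^2,\qquad G_k:=f(x_k)/r_k^3=\tfrac16T[v_k]^3+O(r_k^\delta).
\end{equation}
This leaves three cases.

\textbf{Case 1: $\|Px_k\|>c_0r_k$ for all large $k$.}

Then $f(x_k)\asymp r_k^2$, and \eqref{eq:Px} gives $r'\lesssim r^2$. Since $E_k$ is bounded, $2\in\Lambda$ by Lemma~\ref{lem:strips}.

\textbf{Case 2: \eqref{eq:cone} holds and $\liminf G_k>0$.}

Then $f(x_k)\asymp r_k^3$ and $f(x')\gtrsim f(x)$. Also $r'^2\gtrsim\sigma^2\gtrsim\|\xi\|\gtrsim f(x')/r'\gtrsim r'^2$. Thus $E_k$ is bounded, so $3\in\Lambda$. Moreover $q\gtrsim1$, so $f(x')/f(x)\le1-c$ by \eqref{eq:drop}. Any cluster point $u$ of the secants satisfies $Hu=0$ and $T[u]^3>0$. Hence $f(-su)<0$ for small $s>0$, and $0$ is not a local minimizer.

\textbf{Case 3: \eqref{eq:cone} holds and $\liminf G_k=0$.}

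\emph{Selection of the exponent.} Fix $\ell_1>1/\theta\ge3$. By \eqref{eq:drop}, we can choose $K$ so that $E_k>K$ and $\sigma\le r'$ imply $f(x)/f(x')\ge(1+q)^{\ell_1}$. At such a step $r/r'\le1+q$, so neither $G_k$ nor $f(x_k)/r_k^{\ell_1}$ increases. Consider the strips that Lemma~\ref{lem:strips} gives for this $K$.

We have $\sigma^3\lesssim f(x)=G_kr^3$. So there is $G_*>0$ such that $G_k\le G_*$ implies that $\sigma\le r/2$, that $G_{k+1}\le8G_*$, and that $x'$ lies in none of the strips of exponent at most $3$. Suppose that the other strips contain only finitely many iterates. Then $G_k\le G_*$ implies $E_k>K$ for large $k$. By induction from a late index with $G_k\le G_*$, we get $f(x_k)\lesssim r_k^{\ell_1}$, contrary to \eqref{eq:size}. So infinitely many iterates lie in one strip of exponent $\ell>3$.

\emph{Monotonicity.} Let $Q_k=(M/6)^{-\ell/3}f(x_k)/r_k^\ell$. We prove \eqref{eq:mono} for the steps with $Q_k\le B$. At these steps, $q=\sigma/r'\lesssim r^{(\ell-3)/3}\lesssim\varepsilon$. If $r'\ge r$, then \eqref{eq:drop} suffices. If $D\ge2(\ell+1)qf(x')$, then
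\[
\log(Q_k/Q_{k+1})\ge\log(1+2(\ell+1)q)-\ell q\ge q,
\]
which also suffices. So assume that $t=r'/r<1$ and $D\lesssim qf(x')$.

Put $u=x/r$. We first bound two mixed cubic terms. By \eqref{eq:D}, $\|Ah\|^2\lesssim A[h]^2\lesssim D$. Since $\|A-H\|\lesssim r$, this gives $\|Ph\|\lesssim\sqrt D+r\sigma$. Taylor expansions of $\nabla^2f(x)$ and $\nabla f(x)=Ah$, together with $\|Hx\|\lesssim r^2$, give
\begin{align*}
r\,T[u,h,h]&=(A-H-\lambda I)[h]^2+O(r^{1+\delta}\sigma^2)=O(D+r^{1+\delta}\sigma^2),\\
\tfrac12r^2\,T[u,u,h]&=A[h]^2-\inner{Hx}{Ph}+O(r^{2+\delta}\sigma)=O(D+r^2\sqrt D+r^{2+\delta}\sigma).
\end{align*}
Multiply these by $\sigma/r$ and $\sigma^2/r^2$, respectively. Since $\sigma^3\lesssim D$ and $\sigma^2\sqrt D\lesssim\sqrt\sigma D$, we obtain
\begin{equation}\label{eq:mixed}
\sigma|T[u,h,h]|+\sigma^2|T[u,u,h]|\lesssim\varepsilon D.
\end{equation}

Let $\Delta=r-r'\in(0,\sigma]$ and $w=h-\Delta u=r'(u-e)$. From $\sigma^2=\Delta^2+rr'\|u-e\|^2$ we get
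\begin{equation}\label{eq:geom}
\|w\|^2\le\sigma^2-\Delta^2,\qquad
\frac{\sigma\beta^2}2=\sigma-\inner he=\sigma-\Delta+\frac{\sigma^2-\Delta^2}{2r'}\lesssim\frac{\sigma^2-\Delta^2}\sigma .
\end{equation}
Take $y$ from Lemma~\ref{lem:transport}, so that $x-y=\Delta u+O(\varepsilon\sigma)$. By \eqref{eq:opt}, $x'$ minimizes the convex quadratic $\tau(z)+\frac\lambda2\|z-x\|^2$. Also, $f(z)=\tau(z)+\frac16T[z-x]^3+O(\varepsilon\sigma^3)$ for $z=y$ and $z=x'$. Hence
\[
f(y)-f(x')\ge\frac{M\sigma}4(\sigma^2-\Delta^2)+\frac{T[h]^3-\Delta^3T[u]^3}6-C\varepsilon\sigma^3.
\]
By \eqref{eq:mixed}, $T[h]^3-\Delta^3T[u]^3=T[w]^3+O(\varepsilon D)$. By \eqref{eq:geom}, $|T[w]^3|\le L\sigma(\sigma^2-\Delta^2)$. Since $M\ge L$, it follows that
\[
f(y)-f(x')\ge\frac{M\sigma}{12}(\sigma^2-\Delta^2)-C\varepsilon D\ge c\sigma^3\beta^2-C\varepsilon D.
\]
Now $\sigma^3\gtrsim\|\xi\|\sigma\gtrsim qf(x')$ and $D\lesssim qf(x')$. Therefore
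\[
\frac{Q_k}{Q_{k+1}}(1+C\varepsilon q)\ge\frac{f(y)}{f(x')}\ge1+(c\beta^2-C\varepsilon)q,
\]
which proves \eqref{eq:mono}. By Lemma~\ref{lem:trap}, $Q_k$ has a finite limit $\tilde a$. It is positive because the strip contains infinitely many iterates.

\emph{Asymptotics.} Define $N(z)=\big(\Phi(z)^2+(T[z]^3/6)^2\big)^{1/6}$. This is a gauge, because $\Phi(z)-T[z]^3/6=M\|z\|^3/6$. By \eqref{eq:cone}, $T[e]^3=O(\varepsilon)$. Hence $N(e)^3=M/6+O(\varepsilon)$ and $\nabla(N^3)(e)=\nabla\Phi(e)+O(\varepsilon)$. Together with \eqref{eq:xi}, this verifies \eqref{eq:hyp}.

By Proposition~\ref{prop}, the secants have finite length, $\ell\in\Lambda$, and $a:=\lim f(x_k)/r_k^\ell=(M/6)^{\ell/3}\tilde a$ lies in a finite set. Furthermore,
\[
r_k\sim\Big(\frac M6\Big)^{-1/3}\Big(\frac{\ell-3}2\sqrt{\frac{\ell\tilde a}3}\;k\Big)^{-2/(\ell-3)}=b\,k^{-2/(\ell-3)}.
\]
The limit of the secants lies in $\ker H$ by \eqref{eq:cone}. The bounds on $\mu$ follow from $\mu(x_k)^2\gtrsim\|\nabla f(x_k)\|\gtrsim f(x_k)/r_k$, from $\mu(x_{k+1})\le\sigma_k$, and from item 3 of the proposition. This proves the theorem.

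For the corollary, Case 2 is excluded at a local minimizer. There, $T[u]^3=0$ for all $u\in\ker H$. In Case 3, the bound $\|Px_k\|\lesssim r_k^2$ and a fourth-order Taylor expansion then give $f(x_k)\lesssim r_k^4$. So $\ell\ge4$, and $2\ell/(\ell-3)\in(2,8]$. \qed

\section*{Proof of Theorem~\ref{thm:sharp}}

Identify $\RR^2$ with $\mathbb C$. For a number $\omega>0$ chosen below, let
\[
f(z)=\frac12H[z]^2+\frac{(-1)^pL}{(p+1)!}\operatorname{Re}z^{p+1},\qquad H=\operatorname{diag}(1,1/\omega).
\]
Then $D^{p+1}f[z_1,\dots,z_{p+1}]=(-1)^pL\operatorname{Re}(z_1\cdots z_{p+1})$ has norm $L$. The model at $x$ is exactly $m(y)=f(y)+\Phi(x-y)$, where $\Phi(h)=(M|h|^{p+1}+L\operatorname{Re}h^{p+1})/(p+1)!$.

Let $x=re^{i\phi}$. The function $m(y)-\frac12H[y]^2$ is homogeneous of degree $p+1$ in $(x,y)$, and it equals $M|y|^{p+1}/(p+1)!$ at $x=0$. It is therefore at least $-Cr^{p+1}$ for all $y$. Comparing a global minimizer $x'$ with $y=0$ gives $|x'|^2\lesssim r^{p+1}$, so $x'=o(r)$ as $r\to0$. The equation $\nabla f(x')=\nabla\Phi(x-x')$ then gives, uniformly in $\phi$,
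\begin{equation}\label{eq:map}
x'=\frac{r^p}{p!}\Big(M\cos\phi+L\cos p\phi,\ -\omega(L\sin p\phi-M\sin\phi)\Big)+o(r^p).
\end{equation}

Since $M<pL$, the function $L\sin p\phi-M\sin\phi$ is positive for small $\phi>0$. It has a first positive zero $\phi_0<\pi/p$. On $[0,\phi_0]$ we have
\[
L^2\cos^2p\phi\le L^2-M^2\sin^2\phi<M^2\cos^2\phi,
\]
and so $M\cos\phi+L\cos p\phi>0$. Thus
\[
\psi(\tan\phi):=\frac{L\sin p\phi-M\sin\phi}{M\cos\phi+L\cos p\phi}
\]
defines an odd smooth function that is positive on $(0,\tan\phi_0)$ and vanishes at both endpoints. Let $u_1$ be a maximizer of $\psi$ on this interval, and set $\omega=u_1/\psi(u_1)$. Then $u_1$ is a fixed point of $\omega\psi$ with derivative zero. So $\omega\psi$ maps a small compact interval $J\subset(0,\tan\phi_0)$ around $u_1$ into its interior.

Suppose that $x$ is small, has positive first coordinate, and has slope in $\pm J$. By \eqref{eq:map}, $x'$ has positive first coordinate and slope in $\mp J$, and $|x'|\le r/2$. From the interior of this set of points, the iterates converge to $0$ while their slopes alternate between the disjoint compact sets $J$ and $-J$. \qed

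\section*{Proof of Theorem~\ref{thm:attain}}

Let $\bar x=0$ and $f(0)=0$. The function $s\mapsto\min_{\|x\|=s}f(x)$ is definable and positive for small $s$, so it is $\asymp s^{\ell^*}$ for a rational $\ell^*\ge2$. Hence $f(x)\gtrsim\|x\|^{\ell^*}$ near $0$, and every element of $\Lambda$ is at most $\ell^*$. Lemma~\ref{lem:E}(a) gives
\[
\|\nabla f(x)\|\gtrsim f(x)/\|x\|\gtrsim f(x)^{1-1/\ell^*}.
\]
So \eqref{eq:KL} holds with $\theta=1/\ell^*$, and $0$ is an isolated critical point.

The bound $\sigma+r'\lesssim r$ derived from \eqref{eq:Ax} holds for a CR step from any point near $0$. By induction, a sequence that starts close enough to $0$ stays near $0$, has decreasing function values, and satisfies $r_k+\sigma_k\lesssim f(x_k)^{1/\ell^*}$ with a uniform constant. It therefore converges to $0$. It does not terminate, because $\|\nabla f(x')\|\ge\frac{M-L}2\sigma^2>0$ whenever $x\ne0$.

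Let $N=\Phi^{1/3}$ and $Q=f/N^{\ell^*}$. Choose $B$ so large that the open set
\[
U=\{x:0<\|x\|<\rho,\ Q(x)<B/2\}
\]
has $0$ in its closure for every $\rho>0$. The constants in \eqref{eq:drop}, and in Steps 1 and 2 of the proof of Theorem~\ref{thm:main}, depend on the sequence only through \eqref{eq:size}. Those arguments use the assumption that $k$ is large only to ensure that \eqref{eq:size} holds and $f(x_k)$ is small. So, for small $\rho$, they apply from $k=0$ on, uniformly in $x_0\in U$. As in Lemma~\ref{lem:trap}, induction gives
\[
\log Q(x_k)\le\log Q(x_0)+Cf(x_0)^\delta\le\log B\qquad\text{for all }k.
\]
Thus $f(x_k)\asymp r_k^{\ell^*}$. By Theorem~\ref{thm:main}, $\ell^*\in\Lambda$, and so $\ell^*=\max\Lambda$. Every valid K{\L} parameter satisfies $\ell^*\le1/\theta$, and hence $\theta^*=1/\ell^*$. \qed

\end{document}
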